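# A THRESHOLD AT HALF THE DIMENSION FOR THE STEREOLOGICAL GENERATION OF UNIFORM POINTS OVER BOUNDED DOMAINS OF ARBITRARY SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform points over a domain can be generated by repeatedly resampling the current point over a random $k$-dimensional section. We study the longest relaxation time of this algorithm among all open sets that fill at least a fraction $v\le 1/2$ of a $d$-dimensional ball. Up to an additive constant, its logarithm is of order $(1-k/d)\log(1/v)+(d-2k)_+^2/d$. For fixed $v$, a rate of convergence independent of both shape and dimension therefore exists if and only if $k\ge d/2-O(\sqrt d)$. When $k$ is proportional to $d$, exact asymptotic exponents are obtained on both sides of this threshold.

Keywords: hit-and-run, Markov chain, random section, spectral gap.

## INTRODUCTION

This work asks how large the sections of a stereological algorithm must be for it to converge quickly in high dimension, whatever the shape of the domain. Lantuéjoul (1996) proposed resampling along uniformly oriented lines as a substitute for acceptance-rejection. He also observed that planes of higher dimension improve the mixing, but did not quantify the gain. We determine it for the worst domain of given volume in a ball. When the relative volume is fixed, the behaviour changes abruptly at half the dimension.

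The idea of the algorithm goes back to Turčin (1971), and the version with uniformly oriented lines is known as hit-and-run. On a domain filling a fraction $v$ of a ball, the arguments of Smith (1984) and Lantuéjoul guarantee the rate $v/(d\,2^{d-1})$. Polynomial rates are known for convex bodies (Lovász and Vempala, 2006; Kook and Vempala, 2026; Zhang, 2026) and for regular images of them (Abbasi-Yadkori et al., 2016). Vempala and Wibisono (2026) treat non-convex bodies with another algorithm, under isoperimetric and volume growth assumptions. Planes of any dimension were analysed by Ascolani et al. (2024) for smooth, strongly log-concave densities. Here the domain is only assumed to be open and bounded.

Our approach is to bound the overlap between the sections of two arbitrary sets. Mattila and Orponen (2016) studied a qualitative question of this kind for projections of fractal sets. Klartag and Regev (2011) showed that a random half-dimensional subspace samples a subset of the sphere faithfully, provided that the subset is not too small. In our problem one of the two sets can be arbitrarily small, and this is what produces the threshold.

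We first describe the algorithm and state its rate of convergence. Two slow domains give the negative half of the result, and the following sections prove the positive half. A discussion closes the paper.

## THE ALGORITHM

Let $U$ be the open unit ball of $\mathbb R^d$, of volume $\omega_d$, and let $D_0$ be a nonempty open subset of $U$. Fix $1\le k\le d-1$ and put $m=d-k$. A *plane* always means a $k$-dimensional affine subspace. The algorithm runs as follows:

i) start from any point $x$ of $D_0$.
ii) draw a uniformly oriented $k$-dimensional linear subspace $E$.
iii) replace $x$ by a uniform point of $D_0\cap(x+E)$.
iv) return to ii).

Let $P$ be the transition kernel and $p$ the uniform distribution over $D_0$. Every plane can be written $F=y+E$, where $y\in E^\perp$ is its *foot*. Planes are measured by $dF=dy\,dE$, with $dE$ the invariant probability. The operator $P$ is an average of orthogonal projections of $L^2(p)$, and

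$$\mathcal E(f):=\langle f,f-Pf\rangle_p=\frac1{|D_0|}\int dF\int_{D_0\cap F}(f-f_F)^2, \tag{1}$$

where $f_F$ is the mean of $f$ over $D_0\cap F$. The rate of convergence is the spectral gap $\gamma(D_0)=\inf_f\mathcal E(f)/\mathrm{Var}_p f$, whose inverse is the relaxation time. The norm of $P^n-p$ in $L^2(p)$ equals $(1-\gamma(D_0))^n$.

The distance from the origin to $x+E$ is distributed as $|x|\sqrt W$, where $W=\chi_m^2/(\chi_m^2+\chi_k^2)$ is a beta variable with parameters $m/2$ and $k/2$. By Stirling's formula, the density of $W$ at $w$ lies within universal constant factors of

$$\frac{\sqrt{mk/d}}{w(1-w)}\exp\Big(-\frac m2\log\frac{m}{dw}-\frac k2\log\frac{k}{d(1-w)}\Big). \tag{2}$$

The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

## RATE OF CONVERGENCE

Let $\Gamma=\Gamma(d,k,v)$ be the infimum of $\gamma(D_0)$ over all open $D_0\subset U$ with $|D_0|\ge v\,\omega_d$, and put

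$$H=\frac md\log\frac1v+\frac{(m-k)_+^2}{d}.$$

**Theorem.** *i) For all $d\ge2$, $1\le k\le d-1$ and $0<v\le1/2$,*

$$c\,e^{-CH}\le\Gamma\le3\,e^{-H/7}. \tag{3}$$

*ii) In the same range, every open $D_0\subset U$ with $|D_0|\ge v\,\omega_d$ satisfies*

$$|P^n(x,D)-p(D)|\le d^{\,Cd}\exp(-c\,e^{-CH}n) \tag{4}$$

*for every starting point $x\in D_0$, every Borel set $D\subset D_0$ and every $n$.*

*iii) If $v\in(0,1)$ is fixed, $d\to\infty$ and $k/d\to\kappa\in(0,1/2)$, then*

$$\frac1d\log\frac1\Gamma\longrightarrow\frac12\big(\log2+\kappa\log\kappa+(1-\kappa)\log(1-\kappa)\big)>0. \tag{5}$$

*iv) If $v$ is fixed, $d\to\infty$ and $k/d\to\kappa\in(1/2,1)$, then the lower and upper limits of $\Gamma$ are both of the form*

$$v^{(1-\kappa)/\kappa+o(1)}\qquad\text{as }v\to0. \tag{6}$$

The upper bounds on $\Gamma$ also limit convergence in the sense of (4). Since $P^n-p$ is self-adjoint, its $L^2$ norm is at most its $L^\infty$ norm. The supremum of the left side of (4) is thus at least $\frac12(1-\gamma(D_0))^n$.

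## TWO SLOW DOMAINS

Let $e_1=(1,0,\dots,0)$ and $0\le h<1$. The first domain is the union of $B=\{x\in U:x_1<h\}$ and a small ball $A\subset U$ close to $e_1$.

The section of $U$ by $e_1+E$ is a ball of radius $\sqrt{1-W}$ centred at height $W$. The projection of $e_1$ on $E$ has length $\sqrt{1-W}$, so the section descends to height $2W-1$ only. Taking $f=1_A$ in the definition of the gap and letting $A$ shrink to $e_1$ gives

$$\Gamma\le\Pr\{W\le(1+h)/2\}\qquad\text{whenever }|B|\ge v\,\omega_d. \tag{7}$$

For $h=0$ and $m\ge k$, the inequalities of Chernoff and Pinsker give

$$\Pr\{\chi_m^2\le\chi_k^2\}\le(2m/d)^{-m/2}(2k/d)^{-k/2}\le e^{-(m-k)^2/(4d)}. \tag{8}$$

The second domain is the union of the cap $A=\{x\in U:x_1>h\}$ and its opposite $-A$. Take $f=1_A-1_{-A}$. The inner integral in (1) is at most $4\min(|A\cap F|,|(-A)\cap F|)$. Bound this minimum by its first term when the foot satisfies $y_1\le0$, and by its second term otherwise. We get $\gamma(D_0)\le4\Pr\{y_1\le0\}$, where $y$ is the foot of $x+E$ and $x$ is uniform in $A$.

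Let $\psi$ be the angle between $x$ and $e_1$, so that $\cos\psi>h$. Given $x$,

$$y_1/|x|=W\cos\psi+\zeta\sqrt{W(1-W)}\,\sin\psi,$$

where $\zeta$ is a coordinate of a uniform unit vector of $\mathbb R^{d-1}$, independent of $W$. Hence

$$\gamma(D_0)\le4\Pr\Big\{\zeta\chi_k\ge\frac{h\,\chi_m}{\sqrt{1-h^2}}\Big\}\le2(1-h^2)^{m/2}. \tag{9}$$

For the last step, replace $\chi_k$ by $\chi_{d-1}$. The product $\zeta\chi_{d-1}$ is standard Gaussian, and its tail at $z\ge0$ is at most $e^{-z^2/2}/2$.

It remains to estimate the volume. Write $h=\tanh a$. The relative volume of the two caps is

$$\int_0^\infty\cosh^{-d-1}(a+z)\,dz\Big/\int_0^\infty\cosh^{-d-1}z\,dz.$$

It is at least $\frac12(1-h^2)^{d+1}$, because $\cosh^2(a+z)\le\cosh2a\cosh2z\le\cosh^4a\,\cosh2z$. Choosing $1-h^2=(2v)^{1/(d+1)}$ in (9) gives $\Gamma\le3v^{m/(3d)}$. Together with (7) and (8), this proves the upper bound in (3).

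## A FIRST LOWER BOUND

Put $c_{d,k}=k\omega_k/(d\omega_d)$. Polar coordinates give, for any nonnegative function $\Phi$,

$$\int dE\int_{x+E}\Phi(x',x+E)\,dx'=c_{d,k}\int_{\mathbb R^d}\frac{\mathbb E_{x,x'}\Phi(x',F)}{|x-x'|^m}\,dx', \tag{10}$$

where $\mathbb E_{x,x'}$ averages over uniformly oriented planes containing $x$ and $x'$. The transition density is therefore $c_{d,k}|x-x'|^{-m}\,\mathbb E_{x,x'}\big(|D_0\cap F|^{-1}\big)$. We shall deduce that

$$P(x,D)\ge8^{-m}v^{m/(d-1)}\,p(D). \tag{11}$$

For $z\perp x'-x$, let $l(z)$ be the length of the intersection of $D_0$ with the line through $x+z$ parallel to $x'-x$. Then $l\le2$ and $\int l=|D_0|$. Define $r_0$ by $2\omega_{d-1}r_0^{d-1}=|D_0|$. For $k\ge2$, formula (10) in dimension $d-1$ gives

$$\mathbb E_{x,x'}|D_0\cap F|=c_{d-1,k-1}\int|z|^{-m}l(z)\,dz\le2\omega_{k-1}r_0^{k-1},$$

since the integral is largest when $l=2$ on the ball $|z|<r_0$. The resulting bound also holds for $k=1$.

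By Jensen's inequality, the density of $P(x,\cdot)$ with respect to $p$ is at least

$$\Big(\frac{r_0}2\Big)^m\,\frac kd\;\frac{\omega_k/\omega_{k-1}}{\omega_d/\omega_{d-1}}.$$

The last fraction is at least 1, and $k/d\ge2^{-m}$. Moreover $\omega_d\ge2\omega_{d-1}/d$ implies $r_0\ge v^{1/(d-1)}/2$. This proves (11).

The factor $8^{-m}$ is too small to reveal the threshold. To remove it, we give up pointwise bounds on the transition density.

## OVERLAP OF TWO SETS

For Borel sets $A,B\subset U$ of positive volume, define the overlap

$$J(A,B)=\int\min(|A\cap F|,|B\cap F|)\,dF.$$

Write $a=|A|/\omega_d$ and $b=|B|/\omega_d$. Let $j$ be the infimum of $J(A,B)/|A|$ over all pairs with $a\le b$ and $b\ge v/2$. We claim that

$$\Gamma\ge j/4. \tag{12}$$

Let $f\in L^2(p)$ have median 0, and put $B=\{f\le0\}$ and $A_z=\{f>z\}$. If $\mu$ is the mean of $f_+$ over $D_0\cap F$, splitting the integral at $z=2\mu$ gives

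$$\int_0^\infty2z\min(|A_z\cap F|,|B\cap F|)\,dz\le4\mu^2|B\cap F|+\int_{A_{2\mu}\cap F}f^2\le4\int_{D_0\cap F}(f_+-\mu)^2.$$

Integration over $F$ yields $j\int f_+^2\,dp\le4\mathcal E(f_+)$, and the same holds for $f_-$. These two functions have nonpositive covariance on every section, so $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$. This proves (12).

## PLANES THROUGH TWO POINTS

To bound $J(A,B)$, we draw independent points in $A$ and $B$ and pass a plane through both. Its distance to the origin is chosen so that, seen from either point, it resembles a uniformly oriented plane. In this section $k\ge2$.

Fix $\tau\in(0,1)$ and an interval $I\subset(0,w]$, where

$$w=(1-1/d)(1-\tau)/2.$$

Let $x,x'$ be nonzero points of $U$ making an angle $\varphi$. Draw $W$ independently, and put

$$R=\min(|x|,|x'|),\qquad t=R\sqrt W,\qquad G=\{|\cos\varphi|\le\tau,\ W\in I\}.$$

We first check that, on the event $G$, some plane at distance $t$ from the origin contains both points. A plane through $x$ at this distance has the form

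$$F=\{z:\langle z,y\rangle=t^2,\ z\perp N\},\qquad y=\frac{t^2}{|x|^2}\,x+t\sqrt{1-t^2/|x|^2}\;\eta.$$

Here $\eta$ is a unit vector of $x^\perp$, and $N$ is an $(m-1)$-dimensional subspace orthogonal to $x$ and $\eta$. Let $u$ be the direction of the component of $x'$ in $x^\perp$. Then $x'\in F$ if and only if $u\perp N$ and $\langle u,\eta\rangle=s$, where

$$s=\frac{t/|x'|-t\cos\varphi/|x|}{\sin\varphi\,\sqrt{1-t^2/|x|^2}},\qquad s^2\le\frac{1+\tau}{1-\tau}\,\frac W{1-W}. \tag{13}$$

Thus $|s|\le1$ as soon as $W\le(1-\tau)/2$. This condition on $W$, whose mean is $m/d$, is the source of the threshold.

The admissible planes form one orbit of the orthogonal transformations fixing $x$ and $x'$. On $G$, we choose $F$ uniformly in this orbit. The rule is symmetric in $x$ and $x'$.

Now fix $x$ and let $x'$ be uniform in a set $S\subset U$ of relative volume $\sigma$. Denote by $g_S(x,F)$ the density of the law of $F$, restricted to $G$, with respect to the law of $x+E$.

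Under the latter law, $t$ is distributed as $|x|\sqrt W$, and $(\eta,N)$ is independent of $t$ and invariant under the rotations of $x^\perp$. The density of $R\sqrt W$ with respect to $|x|\sqrt W$ is, for $t<R$,

$$r=\frac{\Psi(t^2/R^2)}{\Psi(t^2/|x|^2)}\le\Big(\frac{|x|}R\Big)^m\le|x'|^{-m},\qquad\Psi(z)=z^{m/2}(1-z)^{k/2-1}. \tag{14}$$

For a function $f$ on the unit sphere of $x^\perp$, let $K_sf(\eta,N)$ be its mean over $\{u:\langle u,\eta\rangle=s,\ u\perp N\}$. If $u$ has density $f$, then $(\eta,N)$ has density $K_sf$. It follows that

$$\sigma\,g_S(x,F)=\mathbb E\big[r\,1_G\,K_sf(\eta,N)\big]. \tag{15}$$

In this formula $t$ is fixed and $W=t^2/R^2$. The expectation is over the pair $(|x'|,\varphi)$ of a uniform point $x'$ of $U$, and $f$ is $1_S(x')$ regarded as a function of $u$. Since $\mathbb E|x'|^{-m}=d/k$,

$$g_S\le\frac{d}{k\sigma}. \tag{16}$$

Finally, let $x$ and $x'$ be independent and uniform in $A$ and $B$. Then

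$$J(A,B)\ge\mathbb E\Big[1_G\min\Big(\frac{|A|}{g_B(x,F)},\frac{|B|}{g_A(x',F)}\Big)\Big]. \tag{17}$$

To see this, weight the law of $(x,x',F)$ by the expression in brackets. The weighted law of $(x,E)$ is at most $1_A(x)\,dx\,dE$, so that of $F$ is at most $|A\cap F|\,dF$. By symmetry it is also at most $|B\cap F|\,dF$. Its total mass is therefore at most $J(A,B)$.

## AN ENTROPY INEQUALITY

When $m$ is small compared with $d$, the plane carries little information about $x'$, and (16) can be improved. Assume that $d\ge4$ and $k\ge3$. For a density $f$ with respect to an invariant probability, write $\mathrm{Ent}\,f=\int f\log f$. We shall prove that

$$\mathrm{Ent}\,K_sf\le2\Big(s^2+\frac m{d-2}\Big)\mathrm{Ent}\,f. \tag{18}$$

The proof uses the heat flow method of Carlen et al. (2004) and Barthe et al. (2006).

Let $L_{\alpha\beta}$, $\alpha<\beta$, be the infinitesimal rotations of $x^\perp$ in an orthonormal basis. They act on functions of $u$ and on functions of $(\eta,N)$, and they commute with $K_s$. On either space, the entropy is the time integral of

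$$\mathcal I(f)=\int f\sum_{\alpha<\beta}(L_{\alpha\beta}\log f)^2$$

along the flow generated by $\sum L_{\alpha\beta}^2$. It suffices to prove (18) with $\mathcal I$ in place of Ent, for smooth positive $f$.

Let $u$ have density $f$ and let $\xi\perp u$ be the spherical gradient of $\log f$. The numbers $L_{\alpha\beta}\log f$ are the components of $u\wedge\xi$, so $\mathcal I(f)=\mathbb E|\xi|^2$. By commutation, the numbers $L_{\alpha\beta}\log K_sf$ are the components of $\mathbb E[u\wedge\xi\mid\eta,N]$.

Put $V=\mathbb R\eta\oplus N$. Decompose $u=s\eta+u'$ and $\xi=\xi_V+\xi'$, where $u'$ and $\xi'$ are orthogonal to $V$. Then

$$u\wedge\xi=s\,\eta\wedge\xi+u'\wedge\xi_V+u'\wedge\xi'.$$

The last term is the component along the rotations that fix $V$ pointwise. These rotations fix $(\eta,N)$, so this term has conditional expectation zero. Consequently

$$\mathcal I(K_sf)\le2s^2\,\mathbb E|\xi|^2+2\,\mathbb E|\xi_V|^2.$$

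Given $u$, the law of the $m$-dimensional space $V$ is invariant under the rotations of $x^\perp\cap u^\perp$, which has dimension $d-2$ and contains $\xi$. Hence $\mathbb E|\xi_V|^2\le\frac m{d-2}\mathbb E|\xi|^2$, and (18) follows.

We apply this with $\tau\le1/2$ and $I\subset(0,1/5]$, so that $s^2\le4W$ on $G$ by (13). Let $x'$ be uniform in $S$, and let $\bar f$ be the conditional density of $u$ given $(|x'|,\varphi)$. Then $g_S$ is the average of $r1_GK_s\bar f$. Convexity of $z\log z$, together with (14), (18) and $\mathbb EW=m/d$, gives

$$\int g_S\log g_S\;dE\le m\,\mathbb E\log\frac1{|x'|}+\frac{12m}d\,\mathbb E\,\mathrm{Ent}\,\bar f.$$

The chain rule for entropy bounds $\mathbb E\,\mathrm{Ent}\,\bar f$ by $\log(1/\sigma)$. The first expectation is largest when $S$ is a centred ball, where it equals $(1+\log(1/\sigma))/d$. The right side is thus at most $13(m/d)(1+\log(1/\sigma))$.

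Put $\theta=104\,m/d$ and suppose that $\theta\le1$. Since $z\log z\ge-1$, Markov's inequality gives, for every $x\ne0$ and every $S$,

$$\Pr\{G,\ g_S(x,F)>e^9\sigma^{-\theta}\}\le1/8. \tag{19}$$

## PROOF OF THE RATE

We now prove the lower bound in (3), and then (4).

Suppose first that $k<d/4$ or $\log(16/v)>d/8$. Since $\log(16/v)\le5\log(1/v)$, either condition implies $m\le40H$. Then (11) gives $P(x,\cdot)\ge e^{-CH}p$, from which both statements follow.

In the remaining cases $d\ge28$ and $k\ge7$. Choose

$$\tau^2=\frac2d\log\frac{16}v\le\frac14.$$

A uniform direction satisfies $|\cos\varphi|>\tau$ with probability at most $2e^{-d\tau^2/2}=v/8$ (Ball, 1997). If $x'$ is uniform in a set $B$ with $b\ge v/2$, then for every $x\neq0$,

$$\Pr G\ge\tfrac34\Pr\{W\in I\}.$$

Suppose that $m>d/104$, and take $I=(0,w]$. Formulas (12), (16) and (17) give

$$\Gamma\ge\frac{3kv}{32\,d}\,\Pr\{W\le w\}. \tag{20}$$

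The derivation of (20) uses only $k\ge2$ and $\tau<1$. In the present case $1/104<m/d\le3/4$. Integrating (2) over an interval of length $c/\sqrt d$ ending at $\min(w,m/d)$ yields

$$\Pr\{W\le w\}\ge c\exp\big(-Cd\,(m/d-w)_+^2\big).$$

We have $m/d-w\le(m-k+1)/(2d)+\tau/2$. Both $d\tau^2$ and $\log(1/v)$ are at most $CH$. Therefore $\Gamma\ge ce^{-CH}$.

Suppose now that $m\le d/104$, and take $I=(0,1/5]$. Then $\Pr G\ge1/2$. Apply (19) once to $B$ and once to $A$. With probability at least $1/4$, the event $G$ occurs together with $g_B\le e^9b^{-\theta}$ and $g_A\le e^9a^{-\theta}$. Since $a\le b$ and $\theta\le1$, formula (17) gives

$$\frac{J(A,B)}{|A|}\ge\frac1{4e^9}\min\Big(b^\theta,\frac ba\,a^\theta\Big)=\frac{b^\theta}{4e^9}\ge\frac{e^{-104H}}{8e^9}.$$

In view of (12), this completes the proof of (3).

It remains to prove (4) in these last two cases. Fix $x\ne0$ and run the construction with $S=D_0$. Call a plane *small* if $|D_0\cap F|<\varepsilon\omega_k$. If $F$ were uniformly oriented among the planes containing $x$ and $x'$, formula (10) would bound the probability of a small plane by $2^md\varepsilon/v$.

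Such a plane lies at distance $h\sqrt{W'}$ from the origin. Here $h\le R$ is the distance from the origin to the line $xx'$, and $W'$ is a beta variable with parameters $m/2$ and $(k-1)/2$. Given this distance, the plane has the same law as in our construction. The existence statement after (13) shows that $h^2\ge R^2(1-\tau)/2$, so $t^2\le(1-1/d)h^2$ on $G$. The ratio of the two densities of $t$ is therefore

$$\Big(\frac hR\Big)^m\frac{(1-t^2/R^2)^{k/2-1}}{(1-t^2/h^2)^{(k-3)/2}}\;\frac1{\mathbb E\sqrt{1-W'}}\le d^{\,d}.$$

Both $v$ and $\Pr G$ are at least $e^{-Cd}$. With $\varepsilon=d^{-Cd}$ and $C$ large, our construction thus produces a small plane with probability at most $\frac14\Pr G$. Using (16) when $m>d/104$ and (19) otherwise, we conclude that $x+E$ is not small with probability at least $ce^{-CH}$.

On a plane that is not small, at least half of the section lies farther than $(\varepsilon/2)^{1/k}$ from $x$. By (10) and $m\le3k$, the corresponding moves have density at most $(2/\varepsilon)^4$ with respect to $p$. Hence

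$$P(x,\cdot)\ge\delta\,\nu_x,\qquad\delta=ce^{-CH},$$

where $\nu_x$ is a probability with density at most $d^{Cd}$ with respect to $p$.

After the first iteration the chain almost surely avoids the origin. Each later iteration can then be regarded as using $\nu_x$ with probability $\delta$. From the first time that this happens, the spectral gap applies to a density bounded by $d^{Cd}$. For $n\ge2$, the left side of (4) is thus at most

$$(1-\delta)^{\lfloor n/2\rfloor-1}+d^{\,Cd}(1-\Gamma)^{n/2},$$

which proves (4).

## THE EXACT EXPONENTS

Statement iii) follows from (7) with $h=O(d^{-1/2})$ and from (20). In both formulas the bound on $W$ tends to $1/2$, and (2) gives the exponent (5).

For iv), put $\theta_0=(1-\kappa)/\kappa<1$ and let $Z$ be standard Gaussian. Take $h=z/\sqrt d$ in the second slow domain, where $\Pr\{|Z|>z\}=2v$. Its relative volume tends to $2v$, and the first inequality of (9) gives

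$$\limsup\Gamma\le4\Pr\{Z\ge z\sqrt{\theta_0}\}=v^{\theta_0+o(1)}.$$

The converse uses the Poisson operator $Q_s$ on the sphere, which multiplies spherical harmonics of degree $l$ by $s^l$. It preserves positivity. Beckner (1992) proved that, in every dimension,

$$\|Q_sf\|_q\le\|f\|_{q_0}\qquad\text{if }1<q_0<q\ \text{ and }\ s^2\le\frac{q_0-1}{q-1}. \tag{21}$$

Fix $\theta_0<\theta_1<\theta_2<1$. Regarding $Q_sf$ as a function of $\eta$, we first show that

$$\|K_sf-Q_sf\|_2\le\varepsilon_d\|f\|_2\quad\text{for }s^2\le\theta_1,\qquad\text{with }\varepsilon_d\to0. \tag{22}$$

Let $T_sf(\eta)$ be the mean of $f$ over the sphere $\{\langle u,\eta\rangle=s\}$. By Laplace's formula, its eigenvalue in degree $l$ is $\mathbb E(s+i\zeta\sqrt{1-s^2})^l$, where $\zeta$ is a coordinate of a uniform unit vector of $\mathbb R^{d-2}$. Since $\zeta\to0$ in probability, $\|T_s-Q_s\|\to0$ uniformly on compact subsets of $(-1,1)$. Guruswami and Li (2025) use a comparison of the same kind.

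For fixed $\eta$, the value $K_sf(\eta,N)$ is the mean of $f$ over a random great $(k-2)$-sphere of $\{\langle u,\eta\rangle=s\}$. Its expectation over $N$ is $T_sf(\eta)$. Its variance is $\mathbb E\langle f_0,T_{\zeta'}f_0\rangle$, where $f_0$ is the centred restriction of $f$, the operator acts on this smaller sphere, and $\zeta'$ is the inner product of two independent uniform unit vectors of $\mathbb R^{k-1}$. Since $\zeta'\to0$ in probability, the preceding comparison makes the variance $o(1)\|f_0\|_2^2$. This proves (22).

Choose $q_0=1+\theta_1(q-1)$, with $q\in(1,2)$ so close to 1 that

$$q/q_0-1\ge(1-\theta_2)(q-1).$$

Run the construction with $\tau=d^{-1/3}$ and $I=[m/d-\tau,\,m/d+\tau]$. For large $d$ we have $I\subset(0,w]$, and $s^2\le\theta_1$ on $G$ by (13). Moreover $\Pr G\to1$, uniformly over the pairs with $a\le b$ and $b\ge v/2$.

Let $S$ be $A$ or $B$. With the notation of (15), put $M(t)=\mathbb E[r1_G\int f]$. The mean of $M$ under the law of $|x|\sqrt W$ is at most $\sigma$.

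We also have $\sup M\le2b$ for large $d$. Indeed, $(\log\Psi)'=O(d^{2/3})$ within distance $2\tau$ of $m/d$. By (14), $r=1+O(d^{-1/6})$ on $G$ whenever $|x'|\ge1-d^{-5/6}$. The other values of $|x'|$ contribute at most $(d/k)(1-d^{-5/6})^k=o(1)$.

Write $\sigma g_S=g_1+g_2$, where $g_1$ is obtained by replacing $K_s$ with $Q_s$ in (15). Recall that $f$ is an indicator and that $\mathbb E[r1_G]\le d/k\le2$. At fixed $t$, the inequalities of Minkowski and Hölder, with (21) and (22), give

$$\|g_1\|_q\le2M(t)^{1/q_0},\qquad\|g_2\|_2\le2\varepsilon_dM(t)^{1/2}.$$

Since $\sigma g_S\le2\max(g_1,|g_2|)$, it follows for every $\lambda>0$ that

$$\Pr\{G,\ \sigma g_S>2\lambda\}\le\frac2\sigma\int\big(\lambda^{1-q}g_1^q+\lambda^{-1}g_2^2\big)\,dE\le8\lambda^{1-q}(2b)^{q/q_0-1}+\frac{8\varepsilon_d^2}\lambda.$$

Take $\lambda=C_1b^{1-\theta_2}$, with $C_1$ large and depending only on $q$. The right side is then below $1/4$ for large $d$, uniformly in $x$ and $S$. With probability at least $1/4$, the event $G$ therefore occurs together with $bg_B\le2\lambda$ and $ag_A\le2\lambda$.

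Formula (17) now gives $J(A,B)\ge|A|\,b^{\theta_2}/(8C_1)$. By (12),

$$\liminf\Gamma\ge\frac{(v/2)^{\theta_2}}{32\,C_1}.$$

As $\theta_2$ can be taken arbitrarily close to $\theta_0$, this proves (6) and completes the proof of the theorem.

## DISCUSSION

Acceptance-rejection from the ball needs $1/v$ trials on average. For fixed $v$ and large $d$, the stereological algorithm compares with it as follows:

i) if $k/d\to\kappa\in(1/2,1)$, the worst relaxation time is essentially the power $(1-\kappa)/\kappa$ of $1/v$, which is smaller than 1,

ii) if $k=d/2-z\sqrt d$ with $z$ large and $v\le1/2$, the logarithm of the worst relaxation time is of order $z^2$,

iii) if $k/d\to\kappa\in(0,1/2)$, the relaxation time can be exponential in $d$, even on a domain that fills 99% of the ball.

Requiring $D_0$ to be connected changes nothing. The two parts of each slow domain can be joined by a corridor of arbitrarily small volume, which has an arbitrarily small effect on (1) for the test functions used.

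For hyperplanes, (11) gives the rate $v^{1/(d-1)}/8$ from every starting point, with no prefactor. This is of order $d^{-1/2}$ for any open set occupying a fixed fraction of the pyramid $\{x_i\ge0,\ \sum x_i\le1\}$ used in Lantuéjoul's experiments.

All these results count iterations. They do not measure the cost of drawing a uniform point over a section, which is itself a simulation problem when $k$ is large.

Two questions are left open. The constants in the two exponents of (3) differ, and we have not found the exact exponent when $\log(1/v)$ is proportional to $d$. Also, the prefactor in (4) costs a factor of order $d\log d$ in the number of iterations from an arbitrary point, and we do not know how far it can be reduced.
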